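# Sharp Sample Complexity of Online ε-Greedy Q-Learning: Greedy Sampling Removes the Maximization Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed behavior policy, classical Q-learning needs order $H^4/\xi^2$ samples to estimate $Q^\star$ to accuracy $\xi$, where $H=1/(1-\gamma)$. This is a factor $H$ above the statistical limit, and the cause is maximization bias. We show that this factor disappears from the leading term when Q-learning chooses its own actions. For the unmodified update with exact $\epsilon$-greedy exploration and $\epsilon\in[1/H,1]$, we prove a sample complexity of
$$\tilde O\Big(\frac{\epsilon H^4}{\xi^2}+\frac{H^4}{\max\{\xi,\mathrm{gap}\}^2}\Big),$$
up to a coverage factor and a burn-in. Optimal actions need not be unique. At $\epsilon=1-\gamma$, the leading term on every ergodic Markov decision process (MDP) has the optimal order $H^3/\xi^2$. We prove that both terms are necessary. We also prove that, from the same initialization, every fixed behavior policy needs $H^4/\xi^2$ samples, as does softmax smoothing at any temperature above $4\xi$. The analysis rests on a concentration bound for stochastic approximation that requires no continuity of the sampling rule.

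## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic model-free method of reinforcement learning, and it is usually run online with $\epsilon$-greedy exploration. Its sharp finite-time theory, however, concerns the offline setting, where a fixed behavior policy generates the data. Write $H=1/(1-\gamma)$ for the effective horizon. Estimating $Q^\star$ to accuracy $\xi$ takes order $H^3/\xi^2$ samples per state–action pair (Azar et al., 2013), whereas offline Q-learning needs $H^4/\xi^2$ (Li et al., 2024). The loss comes from maximization bias. When several actions are optimal, the maximum of their noisy estimates is too large, and this error accumulates over the horizon.

Singh et al. (2026) and Nanda and Chen (2025) obtained sample complexity bounds for online Q-learning with smoothed exploration rules. In both works the bounds are best under uniform sampling and worsen as the policy becomes greedier. This suggests that exploitation is paid for in estimation accuracy, and that the offline rate is the most one can hope for.

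We show that exploitation can instead make estimation faster, by a full factor of $H$. The entry that attains the maximum in one Q-learning target is the entry that a greedy agent updates next. An overestimate is therefore corrected as often as it is propagated. We turn this observation into upper and lower bounds with matching horizon exponents.

### 1.1 Main contributions

**Cubic horizon dependence for unmodified Q-learning.** After $N$ steps, $\epsilon$-greedy Q-learning overestimates $Q^\star$ by $\tilde O(\sqrt{\epsilon H^4/N})$, up to a coverage factor and with no dependence on the suboptimality gap. The same bound holds for underestimation once the gap is resolved (Theorem 4.1). Exploring once per horizon thus gives the leading term $H^3/\xi^2$ without variance reduction, averaging or a second table. Ties between optimal actions, which cause the offline lower bound, are allowed.

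**Lower bounds and a separation from offline learning.** On a two-state MDP, $\epsilon$-greedy Q-learning needs $\epsilon H^4/\xi^2$ samples. On the same MDP, fixed behavior policies and softmax rules with temperature above $4\xi$ need $H^4/\xi^2$ (Theorem 4.2). So smoothing the greedy rule changes the sample complexity. A second construction shows that the gap-dependent term is also necessary (Theorem 4.3).

**A concentration bound for stochastic approximation (SA).** We bound asynchronous SA under history-dependent sampling in terms of one probability: that the next update falls on an entry whose error is at least the error just propagated (Theorem 2.1).

### 1.2 Past works

For offline Q-learning, Li et al. (2024) proved upper and lower bounds of order $H^4/\xi^2$, and Peng (2026) sharpened the burn-in. The order $H^3/\xi^2$ has been reached by adding variance reduction (Wainwright, 2019b; Li et al., 2022), and by averaging under conditions such as a unique optimal policy (X. Li et al., 2023). Maximization bias was identified by Thrun and Schwartz (1993) and motivates Double Q-learning (van Hasselt, 2010). Zhang et al. (2024) showed that ties can produce a bias of order $\sqrt\beta$ at constant stepsize $\beta$.

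For online Q-learning, Singh et al. (2026) obtain $\tilde O(H^5/\xi^2)$ for a smoothed $\epsilon$-greedy rule. Their Boltzmann bound approaches $\tilde O(H^4/\xi^2)$ as the policy approaches uniform sampling. Their analysis and that of Nanda and Chen (2025) use Poisson equations, which require the policy to be Lipschitz in the iterate. The exact $\epsilon$-greedy rule is listed as open by Nanda and Chen (2025) and by Chen and Maguluri (2026).

Our proofs build on several earlier ideas. Schapire and Warmuth (1996) telescoped a quadratic potential along a trajectory for TD learning, and Meyn (2023) showed that nearly greedy sampling stabilizes linear Q-learning. High-order norms serve as Lyapunov functions in Chen et al. (2020). Positive and negative errors are treated separately by Wainwright (2019a) and Lee (2026). Our quadratic correction of $Q^\star$ is a form of the total variance argument of Azar et al. (2013), and is close to the variance certificate of Peng (2026). The mechanism behind Theorem 4.3 is the "hot stove" effect of Denrell and March (2001).

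### 1.3 Outline and notation

Section 2 gives the SA result, and Section 3 applies it to Q-learning with arbitrary behavior. Section 4 contains the results for $\epsilon$-greedy exploration. The appendices contain the proofs.

Inequalities between tables are entrywise, $\|\cdot\|$ is the maximum norm, and $\tilde O$ hides logarithmic factors.

## 2 Concentration bounds for stochastic approximation

Let $\mathcal S$ be a finite state space with finite action sets $\mathcal A(s)$ and $d$ state–action pairs. The state $s_n$, the table $z_n\in\mathbb R^d$ and the scalar $v_n$ are adapted to a filtration $(\mathcal F_n)$. The action $a_n\in\mathcal A(s_n)$ is $\mathcal F_{n+1}$-measurable, and $\pi_n(a)=\mathbb P(a_n=a\mid\mathcal F_n)$. At step $n$ only the entry $(s_n,a_n)$ changes, and
$$
z_{n+1}(s_n,a_n)\le(1-\beta)z_n(s_n,a_n)+\beta(\gamma v_{n+1}+M_{n+1}),\qquad v_n\le\max_a z_n(s_n,a).\tag{1}
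$$
All these variables are bounded. In our applications $z_n$ is a signed error, and $v_{n+1}$ is the error of the value used in the target.

**Assumption 1.** For some $\kappa>0$ and all $n$, $\mathbb E[e^{\kappa M_{n+1}}\mid\mathcal F_n,a_n]\le1$.

This asks for a negative drift proportional to the variance of the noise. For Q-learning it will hold once the error is measured from a small perturbation of $Q^\star$.

**Assumption 2.** For some $\eta>0$, $\pi_n(a)\ge\eta$ for all $n$ and all $a\in\mathcal A(s_n)$.

No regularity of $\pi_n$ is required. The two remaining conditions are properties of the sample path. Fix $q\in(0,1-\eta]$ and $\nu\in(0,1]$.

- Time $n$ is *aligned* if some action $a$ satisfies $z_n(s_n,a)\ge v_n$ and $\pi_n(a)\ge q+\eta$.
- The trajectory is *$\nu$-covering up to $T$* if, for all $s$ and all $0\le m\le n\le T$,
$$\#\{k\in[m,n):s_k=s\}\ge\nu(n-m)-1/\beta .$$

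### 2.1 Concentration bound

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold, $\beta\le1/4$, and $z_0\le Z$ for a constant $Z\ge0$. Let $\delta\in(0,1)$ and*
$$
p\ge\max\Big\{2H\log\frac1q,\ \log\frac{15dT}{\eta\nu\delta}\Big\}.\tag{2}
$$
*With probability at least $1-\delta$ the following holds. If the trajectory is $\nu$-covering up to $T$ and every $n<T$ is aligned, then*
$$
z_n\le 3Ze^{-\beta\eta\nu n/p}+\frac{4p\beta}{\kappa}\qquad\text{for all }n\le T .
$$

**Remark 1.** The exponent $p$ measures the cost of maximization. It is of order $H$ when $q$ is a constant less than one, and only logarithmic when $q=1-O(1/H)$.

The proof follows a smoothed version of the potential $\sum_{s,a}(z_n(s,a)^+)^p$. An update adds about $\beta\gamma^p(v_{n+1}^+)^p$ to this sum. If time $n+1$ is aligned, the next update removes at least $\beta q(v_{n+1}^+)^p$ on average. Once $\gamma^p$ is below $q$, these terms cancel along the trajectory, so there is no need to average over a stationary distribution.

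## 3 Online Q-learning

Consider an MDP $\mathcal M$ with transition probabilities $P(s,a,s')$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Let $A=\max_s|\mathcal A(s)|$, and let $V^\star,Q^\star$ be the optimal value functions. Put
$$\Delta(s,a)=V^\star(s)-Q^\star(s,a),\qquad \mathrm{gap}(\mathcal M)=\min\{\Delta(s,a):\Delta(s,a)>0\},$$
with $\min\emptyset=\infty$. The gap is positive for every MDP, however many actions are optimal.

Starting from $Q_0\in[0,H]^d$, Q-learning with stepsize $\beta\in(0,1]$ updates the visited entry by
$$
Q_{n+1}(s_n,a_n)=(1-\beta)Q_n(s_n,a_n)+\beta\big(r(s_n,a_n)+\gamma V_n(s_{n+1})\big),\tag{3}
$$
where $V_n(s)=\max_aQ_n(s,a)$. The iterates remain in $[0,H]^d$. We let $\mathcal F_n$ be the history up to and including $s_n$.

We work under the same type of recurrence condition as Singh et al. (2026).

**Assumption 3.** Every stationary policy induces an irreducible Markov chain on $\mathcal S$.

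Let $\mu>0$ be the smallest stationary probability of a state under a stationary policy. Let $D$ be the largest expected time, over stationary policies and states $s,s'$, to reach $s'$ from $s$ in at least one step. Kac's return-time formula gives $D\ge1/\mu$.

### 3.1 Overestimation and underestimation

The next result holds for any history-dependent behavior. Overestimation is controlled by the probability of playing a *greedy* action. Underestimation is controlled by the probability of playing a *good* action.

**Proposition 3.1.** *Run (3) with any behavior satisfying Assumption 2. Let $p$ satisfy (2), let $Z\ge0$, and put*
$$R_n=10H\sqrt{p\beta}+3Ze^{-\beta\eta\nu n/p}.$$
*Each of the following statements holds with probability at least $1-\delta$.*

*(a) Suppose $Q_0\le Q^\star+Z$. If the trajectory is $\nu$-covering up to $T$, and at each $n<T$ some maximizer of $Q_n(s_n,\cdot)$ has probability at least $q+\eta$, then $Q_n-Q^\star\le R_n$ for all $n\le T$.*

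*(b) Let $V^\circ,Q^\circ$ be the value functions of a stationary policy, let $\omega\ge0$, and suppose $Q_0\ge Q^\circ-Z$. If the trajectory is $\nu$-covering up to $T$, and at each $n<T$ some action with $Q^\circ(s_n,a)\ge V^\circ(s_n)-\omega$ has probability at least $q+\eta$, then $Q^\circ-Q_n\le R_n+2H\omega$ for all $n\le T$.*

## 4 Performance of ε-greedy Q-learning

At each step, $\epsilon$-greedy Q-learning draws $a_n$ uniformly from $\mathcal A(s_n)$ with probability $\epsilon$. Otherwise it plays a maximizer of $Q_n(s_n,\cdot)$, with ties broken by a fixed rule. It then applies (3). We measure sample complexity by the time $N$ at which the iterates become accurate throughout the window $[N,2N]$.

### 4.1 Sample complexity

For an even integer $N$ and $\delta\in(0,1)$, set
$$
L=\log\frac{500|\mathcal S|A^2HN}{\mu\delta},\qquad
\beta=\frac{16AHL^2}{\mu N},\qquad
\Gamma_N=63\sqrt{\frac{AH^4L^3}{\mu N}} .
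$$
Let $\Delta_N$ be the largest value of $\Delta(s,a)$ that does not exceed $2\Gamma_N$. Thus $\Delta_N=0$ as soon as $2\Gamma_N<\mathrm{gap}(\mathcal M)$.

**Theorem 4.1.** *Suppose Assumption 3 holds, $\epsilon\in[1/H,1]$, and $N\ge16AHDL^3$. Run $\epsilon$-greedy Q-learning with stepsize $\beta$ from any $Q_0$ with $Q^\star\le Q_0\le H$, for example $Q_0\equiv H$. With probability at least $1-\delta$, for all $n\in[N,2N]$,*
$$
-\min\big\{\Gamma_N,\ \sqrt\epsilon\,\Gamma_N+2H\Delta_N\big\}\ \le\ Q_n-Q^\star\ \le\ \sqrt\epsilon\,\Gamma_N .
$$
*In particular, $\|Q_n-Q^\star\|\le\xi$ on this window for*
$$
N=\tilde O\left(\frac A\mu\left(\frac{\epsilon H^4}{\xi^2}+\frac{H^4}{\max\{\xi,\mathrm{gap}(\mathcal M)\}^2}\right)+AHD\right).\tag{4}
$$

For $\epsilon=1$ this recovers the quartic offline rate. For $\epsilon=1-\gamma$ the leading term as $\xi\to0$ is $\tilde O(AH^3/(\mu\xi^2))$. When $\mu$ is of order $1/|\mathcal S|$, this is the rate $|\mathcal S|AH^3/\xi^2$ that is minimax optimal with a generative model (Azar et al., 2013).

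**Remark 2.** Ties need not be exact. Suppose every $\Delta(s,a)$ is either at most $\xi/H$ or at least $g$. Then the theorem gives accuracy $3\xi$ with $g$ in place of $\mathrm{gap}(\mathcal M)$ in (4).

**Remark 3.** The condition $Q_0\ge Q^\star$ can be dropped by first running $N$ steps with $\epsilon=1$. The theorem then holds for every $Q_0\in[0,H]^d$, with $4\Gamma_N$ in place of $\Gamma_N$ and $2\delta$ in place of $\delta$ (Appendix C.3).

### 4.2 Lower bounds

Let $\mathcal M_{\rm tie}$ have states $\{0,1\}$ and two actions with identical effects. The reward is $r(s,a)=s$, and the state switches with probability $1/H$. Here $\mu=1/2$, $D=O(H)$ and the gap is infinite. For $\xi\le1$, Theorem 4.1 gives $N=\tilde O(\epsilon H^4/\xi^2)$. Taking $\delta=\xi/H$ gives the same bound for the expected error.

**Theorem 4.2.** *Let $\gamma\ge3/4$ and $0<\xi<10^{-6}H$. Run (3) on $\mathcal M_{\rm tie}$ from $Q_0\equiv H$ with any constant $\beta\in(0,1]$. Suppose that $\mathbb E\|Q_n-Q^\star\|\le\xi$ for all $n\in[N,2N]$. Put $c=10^{-14}$.*

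*(i) Under $\epsilon$-greedy exploration with $\epsilon\in(0,1]$, we have $\beta\le10^{12}\xi^2/(\epsilon H^3)$ and $N\ge c\,\epsilon H^4/\xi^2$.*

*(ii) Under any fixed stationary behavior policy, $N\ge cH^4/\xi^2$.*

*(iii) Suppose $\pi_n$ is any mixture of the uniform distribution and the Boltzmann distribution proportional to $e^{Q_n(s_n,\cdot)/\lambda_n}$, where $\lambda_n\ge4\xi$ for $n\le2N$. Then $N\ge cH^4/\xi^2$.*

The temperatures of Singh et al. (2026) decay more slowly than $n^{-1/3}$. For small $\xi$ they therefore exceed $4\xi$ throughout the first $2cH^4/\xi^2$ steps, so (iii) applies to them.

**Remark 4.** No algorithm improves on $H^3/\xi^2$ in this family of MDPs. Change the switching probability to $(1+t)/H$ with $t=200\xi/H$. This moves $V^\star(1)$ by at least $Ht/20=10\xi$, at a Kullback–Leibler cost of at most $2t^2/H$ per transition. By Pinsker's inequality, expected error $\xi$ on both MDPs requires $\Omega(H/t^2)=\Omega(H^3/\xi^2)$ transitions.

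The second term of (4) reflects a different effect. A greedy agent stops sampling a noisy optimal action when its estimate is low, and so preserves the underestimate.

**Theorem 4.3.** *Fix $b\ge1$ and $\alpha\in(0,1)$. For all sufficiently large $H$ and every $g\in[H^{-b},1/2]$, there is an MDP satisfying Assumption 3, with $A=2$, gap $g$ and $D=O(H/\mu)$, together with a table $Q^\star\le Q_0\le H$, for which the following holds. With $\epsilon=1/H$ and any $0<\beta\le g^2/H^2$, $\epsilon$-greedy Q-learning has*
$$
\mathbb E\|Q_n-Q^\star\|\ge g/4\qquad\text{for all }n\le\frac{H^{4-2\alpha}}{\mu g^2}.
$$

By Theorem 4.2(i), any stepsize that reaches accuracy $\xi\le10^{-6}g$ on $\mathcal M_{\rm tie}$ with $\epsilon=1/H$ satisfies $\beta\le g^2/H^2$. Hence no constant stepsize avoids the second term of (4) on a class containing both MDPs.

## 5 Conclusion

The leading term in the sample complexity of Q-learning depends on how actions are sampled. Under $\epsilon$-greedy exploration it is proportional to $\epsilon$, down to $\epsilon=1-\gamma$, where it reaches the optimal order $H^3/\xi^2$. Greedy sampling brings overestimation down to the statistical limit. What remains is underestimation before the gap is resolved.

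**Limitations and Future Directions.** The cubic rate is not uniform over MDPs. By Theorem 4.3, the exponent four returns when the gap is comparable to $\xi$. Our results concern constant stepsizes, and the stepsize in Theorem 4.1 uses $\mu$. Decaying stepsizes are a natural next step. It also remains open whether a simple exploration rule can remove the gap term.

## A Organization of the appendix

Appendix B proves Theorem 2.1. Appendix C proves Proposition 3.1 and Theorem 4.1. Appendices D and E prove Theorems 4.2 and 4.3.

## B Proof of the concentration bound (Theorem 2.1)

**Step 1: a test function.** Let $\bar z=p\beta/(\kappa(1-\beta))$ and $\theta=p/\bar z$. Define
$$
\varphi(z)=\begin{cases}z^p,&z\ge\bar z,\\ \bar z^pe^{\theta(z-\bar z)},&z\le\bar z.\end{cases}
$$
Since $p>1$, this function is positive, increasing, convex and $C^1$. The function $\varphi'(z)e^{-\theta z}$ is nonincreasing, so $\varphi(z)$ is a concave increasing function of $e^{\theta z}$.

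As $\theta\beta/(1-\beta)=\kappa$, Jensen's inequality and Assumption 1 give, for any $z$ determined by $(\mathcal F_n,a_n)$,
$$
\mathbb E\Big[\varphi\Big(z+\tfrac{\beta}{1-\beta}M_{n+1}\Big)\,\Big|\,\mathcal F_n,a_n\Big]\le\varphi(z).\tag{5}
$$
Considering the cases $\gamma v\ge\bar z$ and $\gamma v<\bar z$ separately, we also have
$$
\varphi(\gamma v)\le\gamma^p\varphi(v)+\bar z^p\qquad\text{for all }v.\tag{6}
$$

**Step 2: one update.** The right side of the recursion in (1) is a convex combination of $z_n(s_n,a_n)+\frac\beta{1-\beta}M_{n+1}$ and $\gamma v_{n+1}$, with weights $1-\beta$ and $\beta$. Put $\Phi_n(s)=\sum_a\varphi(z_n(s,a))$. At an aligned time,
$$\sum_a\pi_n(a)\varphi(z_n(s_n,a))\ge\eta\Phi_n(s_n)+q\varphi(v_n).$$
Convexity, (5) and (6) therefore give
$$
\mathbb E[\Phi_{n+1}(s_n)\mid\mathcal F_n]\le(1-\beta\eta)\Phi_n(s_n)-\beta q\varphi(v_n)+\beta\gamma^p\mathbb E[\varphi(v_{n+1})\mid\mathcal F_n]+\beta\bar z^p.\tag{7}
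$$

**Step 3: spreading the decrease over all states.** Define
$$b_0(s)=0,\qquad b_{n+1}(s)=\big(b_n(s)+\nu-\mathbf 1\{s_n=s\}\big)^+,\qquad w_n(s)=e^{-\beta\eta b_n(s)}.$$
Then $w_{n+1}$ is $\mathcal F_n$-measurable, and
$$b_n(s)=\max_{m\le n}\big[\nu(n-m)-\#\{k\in[m,n):s_k=s\}\big].$$
Let $\tau$ be the first time $n$ that is not aligned or has $\max_sb_n(s)>1/\beta$. The path conditions of the theorem imply $\tau\ge T$. Set
$$
\Psi_n=\sum_sw_n(s)\Phi_n(s),\qquad\Lambda_n=\Psi_n-\beta\gamma^p\varphi(v_n).
$$

By (2), $\gamma^p\le e^{-p/H}\le q^2\le e^{-2\eta}$. For $n\le\tau$ we have $b_n\le1/\beta+1$, so $w_n\ge e^{-5\eta/4}\ge\gamma^p$. Since $\varphi(v_n)\le\Phi_n(s_n)$,
$$
\Lambda_n\ge(1-\beta)\Psi_n\ge\tfrac15\max_{s,a}\varphi(z_n(s,a))\qquad\text{for }n\le\tau.\tag{8}
$$

Now let $n<\tau$. For $s\ne s_n$, the value $\Phi_n(s)$ does not change and $w_{n+1}(s)=e^{-\beta\eta\nu}w_n(s)$. For $s=s_n$,
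$$(1-\beta\eta)w_{n+1}(s)\le e^{-\beta\eta\nu}w_n(s),\qquad 1\ge w_{n+1}(s)\ge e^{-\eta}\ge q .$$
Multiply (7) by $w_{n+1}(s_n)$, add the terms for the other states, and use $q^2\ge\gamma^p$. This yields
$$
\mathbb E[\Lambda_{n+1}\mid\mathcal F_n]\le e^{-\beta\eta\nu}\Psi_n-\beta\gamma^p\varphi(v_n)+\beta\bar z^p\le e^{-\beta\eta\nu}\Lambda_n+\beta\bar z^p .
$$

**Step 4: conclusion.** Since $\Lambda_n\ge0$ on $\{\tau\ge n\}$, we may iterate the last inequality. With $\rho_n=\max\{Ze^{-\beta\eta\nu n/p},\bar z\}$,
$$
\mathbb E[\Lambda_n\mathbf 1\{\tau\ge n\}]\le de^{-\beta\eta\nu n}\max\{Z,\bar z\}^p+\frac{2\bar z^p}{\eta\nu}\le\frac{3d}{\eta\nu}\rho_n^p .
$$
By (8), Markov's inequality and (2),
$$\mathbb P\big(\tau\ge n,\ \max z_n>e\rho_n\big)\le\frac{15de^{-p}}{\eta\nu}\le\frac\delta T .$$
A union bound over $1\le n\le T$ completes the proof, because $e\bar z\le4p\beta/\kappa$. ∎

## C Analysis of ε-greedy Q-learning

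### C.1 Proof of Proposition 3.1

If $p\beta>1/100$, then $R_n>H$ and there is nothing to prove. Otherwise $\beta\le1/4$, and we put $\kappa=\sqrt{p\beta}/H\le1/(10H)$.

For (a), take the sign $\varsigma=1$, $\omega=0$ and $(V^\circ,Q^\circ)=(V^\star,Q^\star)$. For (b), take $\varsigma=-1$. Define
$$
\psi(y)=y+\varsigma\big[2\kappa(H^2-y^2)+H(\beta+2\omega)\big],
$$
$$
z_n(s,a)=\varsigma\big[Q_n(s,a)-\psi(Q^\circ(s,a))\big],\qquad v_n=\varsigma\big[V_n(s_n)-\psi(V^\circ(s_n))\big]-2\omega .
$$
Then $z_0\le Z$.

**Alignment.** On $[0,H]$ we have $0.6\le\psi'\le1.4$. In case (a), every greedy action has $z_n(s_n,a)\ge v_n$, since $Q^\star(s,a)\le V^\star(s)$. In case (b), the same holds for every action with $Q^\circ(s_n,a)\ge V^\circ(s_n)-\omega$, since $Q_n(s,a)\le V_n(s)$. Such actions always exist, so $v_n\le\max_az_n(s_n,a)$. Moreover, the hypotheses of the proposition imply that every $n<T$ is aligned.

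**The recursion.** We first show that
$$|V_{n+1}(s_{n+1})-V_n(s_{n+1})|\le\beta.\tag{9}$$
The difference vanishes unless $s_{n+1}=s_n$. In that case the target in (3) is within $1$ of $V_n(s_n)$. So the updated entry is at most $V_n(s_n)+\beta$. If it was a maximizer, it is also at least $V_n(s_n)-\beta$, and otherwise the maximum cannot fall. This proves (9).

Write $r=r(s_n,a_n)$, $y=Q^\circ(s_n,a_n)$, $V'=V^\circ(s_{n+1})$ and $X=r+\gamma V'-y$. Then $|X|\le H$ and $\mathbb E[X\mid\mathcal F_n,a_n]=0$. By (3) and (9), the recursion in (1) holds with
$$
M_{n+1}=\varsigma\big[r+\gamma\psi(V')-\psi(y)\big]+\beta+2\omega=\varsigma X+2\kappa\big(y^2-\gamma V'^2-H\big).
$$

**The noise.** Convexity gives $(y+X)^2=\big((1-\gamma)Hr+\gamma V'\big)^2\le H+\gamma V'^2$. Hence
$$\kappa M_{n+1}\le u-2\kappa^2X^2,\qquad\text{where }u=\kappa(\varsigma-4\kappa y)X .$$
Since $|\varsigma-4\kappa y|\le1.4$, we have $u^2\le2\kappa^2X^2$ and $|u|\le1/2$. Thus $e^{\kappa M_{n+1}}\le e^{u-u^2}\le1+u$, and Assumption 1 follows.

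Theorem 2.1 now gives
$$
\varsigma(Q_n-Q^\circ)\le z_n+2\kappa H^2+H\beta+2H\omega\le3Ze^{-\beta\eta\nu n/p}+7H\sqrt{p\beta}+2H\omega .\qquad∎
$$

### C.2 Coverage

**Lemma C.1.** *Under Assumption 3 and any behavior, with probability at least $1-\delta$, for all $s$ and $0\le m\le n\le T$,*
$$\#\{k\in[m,n):s_k=s\}\ge\frac\mu2(n-m)-\mu D\log\frac{2|\mathcal S|T}{\delta}.$$

*Proof.* Fix $s$. Let $h(i)\le D$ be the largest expected hitting time of $s$ from $i$ over stationary policies, with $h(s)=0$. Every stationary policy reaches $s$. By the theory of stochastic shortest paths (Bertsekas and Tsitsiklis, 1991), one deterministic policy attains $h$ at all states, and
$$h(i)=1+\max_a\sum_jP(i,a,j)h(j)\qquad(i\ne s).$$
For each $a$, the quantity $1+\sum_jP(s,a,j)h(j)$ is the mean return time to $s$ under a stationary policy. It is therefore at most $1/\mu$.

Put $f=1+h/D\in[1,2]$. These two facts give
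$$
\mathbb E[f(s_{n+1})\mid\mathcal F_n]\le f(s_n)\exp\Big(-\frac1{2D}+\frac{\mathbf 1\{s_n=s\}}{\mu D}\Big).
$$
For fixed $m$, the process
$$f(s_n)\exp\Big(\frac{n-m}{2D}-\frac{\#\{k\in[m,n):s_k=s\}}{\mu D}\Big),\qquad n\ge m,$$
is thus a nonnegative supermartingale that starts at a value at most $2$. By Ville's inequality, it exceeds $2|\mathcal S|T/\delta$ with probability at most $\delta/(|\mathcal S|T)$. Take a union bound over $s$ and $m<T$. ∎

### C.3 Proof of Theorem 4.1

The condition on $N$ gives $1/\beta\ge\mu DL\ge1$. By Lemma C.1, the trajectory is $\nu$-covering up to $2N$, with $\nu=\mu/2$, with probability at least $1-\delta/4$.

Put $\eta=\epsilon/(2A)$ and
$$q_1=1-\epsilon+\frac{\epsilon}{2A},\quad p_1=2\epsilon HL,\qquad\qquad q_2=\eta,\quad p_2=2HL .$$
The greedy action has probability at least $q_1+\eta$, and every action has probability at least $q_2+\eta$. The weighted AM–GM inequality gives $q_1\ge(2A)^{-\epsilon}$. Since $\epsilon H\ge1$, both pairs satisfy (2) for $T\le2N$ and failure probability $\delta/4$.

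For $n\ge N/2$ we have $\beta\eta\nu n/p_1\ge L$. Consequently,
$$
10H\sqrt{p_1\beta}+3He^{-\beta\eta\nu n/p_1}\le11H\sqrt{p_1\beta}\le\sqrt\epsilon\,\Gamma_N.\tag{10}
$$
We apply Proposition 3.1 three times, always with $Q^\circ=Q^\star$.

1. Part (a) with $(q_1,p_1)$ and $Z=H$ gives $Q_n-Q^\star\le\sqrt\epsilon\,\Gamma_N$ on $[N/2,2N]$.
2. Part (b) with $(q_2,p_2)$ and $Z=\omega=0$ gives $Q^\star-Q_n\le\Gamma_N$ on $[0,2N]$.
3. On the two preceding events, every greedy action at a time in $[N/2,2N]$ has $\Delta(s,a)\le2\Gamma_N$, and hence $\Delta(s,a)\le\Delta_N$. Apply part (b) to the process started at time $N/2$, with $(q_1,p_1)$, $Z=H$ and $\omega=\Delta_N$. By (10), $Q^\star-Q_n\le\sqrt\epsilon\,\Gamma_N+2H\Delta_N$ on $[N,2N]$.

The total failure probability is at most $\delta$. The error is at most $\xi$ if $\Gamma_N\le\xi$. It is also at most $\xi$ if $\sqrt\epsilon\,\Gamma_N\le\xi$ and $2\Gamma_N<\mathrm{gap}(\mathcal M)$. This gives (4). ∎

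For Remark 3, apply Lemma C.1, part (b) and (10) with $\epsilon=1$ to the preliminary phase. At its end, $Q^\star-Q\le\Gamma_N$. The second application above then holds with $Z=\Gamma_N$ and gives the bound $4\Gamma_N$. The rest is unchanged.

## D Proof of Theorem 4.2

Solving the Bellman equations gives $V^\star(0)+V^\star(1)=H$ and $V^\star(1)-V^\star(0)=H/(1+2\gamma)\in[H/3,2H/5]$. In particular, $Q^\star\le0.7H$. Write
$$E_n=Q_n-Q^\star,\qquad G_n=V_n(s_n)-Q_n(s_n,a_n)\ge0,$$
$$u_n=r(s_n,a_n)+\gamma V_n(s_{n+1})-Q_n(s_n,a_n).$$
The visited entry changes by $\beta u_n$, and $|u_n|\le H$. Since the state is unchanged with probability $\gamma$,
$$
\mathbb E[u_n\mid\mathcal F_n,a_n]\ge-(1-\gamma^2)H\ge-2,\qquad
\big|\mathbb E[u_n\mid\mathcal F_n,a_n]-G_n\big|\le\frac{3\|E_n\|}H.\tag{11}
$$
When $\|E_n\|\le2\xi$, we also have
$$
\mathrm{Var}(u_n\mid\mathcal F_n,a_n)=\frac{\gamma^3}H\big(V_n(1)-V_n(0)\big)^2\ge\frac H{25}.\tag{12}
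$$

**Step 1: the stepsize cannot be small.** Suppose action $a$ always has probability at most $\bar\pi$ at state $s$. By (11), $\mathbb EQ_N(s,a)\ge H-2\beta\bar\pi N$. The left side is at most $0.7H+\xi\le0.8H$, so
$$\beta\bar\pi N\ge H/10.\tag{13}$$
In particular, $\beta N\ge H/10$ for every behavior.

**Step 2: the stepsize cannot be large.** Let $W_n(s)$ be the difference between the two Q-values at $s$. Assume that, for some $\epsilon\in(0,1]$ and all $n\in[N,2N)$,
$$
|W_n(s_n)|\le4\xi\quad\Longrightarrow\quad\text{both actions have probability at least }\epsilon/2.\tag{14}
$$
Put $w=\max\{\sqrt{\beta H/\epsilon},\beta H\}$, $f(x)=\sqrt{x^2+w^2}$ and
$$U_n=\sum_{s,a}E_n(s,a)+\frac12\sum_sf(W_n(s)).$$
The function $f$ is convex, $|f'|\le1$, and $f''\ge1/(12w)$ on $[-2w,2w]$. An update changes $W_n(s_n)$ by $\pm\beta u_n$, where the sign is determined by $a_n$, and $|\beta u_n|\le w$. By Taylor's theorem,
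$$
U_{n+1}-U_n\ge\beta\theta_nu_n+\frac{\beta^2u_n^2}{48w}\mathbf 1\{|W_n(s_n)|\le w\},
$$
where $\theta_n\in[1/2,3/2]$ is determined by $(\mathcal F_n,a_n)$. By (11),
$$
\frac1\beta\mathbb E[U_{n+1}-U_n\mid\mathcal F_n]\ge\frac12\mathbb E[G_n\mid\mathcal F_n]+\frac{\beta\,\mathbb E[u_n^2\mid\mathcal F_n]}{48w}\mathbf 1\{|W_n(s_n)|\le w\}-\frac{9\|E_n\|}{2H}.
$$

The first two terms on the right are nonnegative. The event $\|E_n\|\le2\xi$ has probability at least $1/2$, and on it $|W_n(s_n)|\le4\xi$. There are two cases on this event.

- If $|W_n(s_n)|>w$, then by (14) the first term is at least $\epsilon w/4\ge\beta H/(4w)$.
- Otherwise, by (12) the second term is at least $\beta H/(1200w)$.

Sum over $n\in[N,2N)$ and use $-4\|E_n\|\le U_n-w\le6\|E_n\|$. This gives
$$
\beta N\Big(\frac{\beta H}{2400w}-\frac{9\xi}{2H}\Big)\le10\xi .
$$
Since $\beta N\ge H/10$, it follows that
$$\min\{\sqrt{\beta H\epsilon},1\}=\frac{\beta H}w\le\frac{10^6\xi}H<1 .$$
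Therefore
$$\beta\le10^{12}\,\frac{\xi^2}{\epsilon H^3}.\tag{15}$$

**Step 3: the three behaviors.** In (i), condition (14) holds, and we combine (15) with $\beta N\ge H/10$.

In (iii), each action has probability at least $1/(1+e)\ge1/4$ when $|W_n(s_n)|\le\lambda_n$. So the same argument applies with $\epsilon=1/2$.

In (ii), let $\bar\pi$ be the smallest action probability of the policy, which is positive by (13). Then (14) holds with $\epsilon=2\bar\pi$. By (13) and (15), $N\ge H/(5\beta\epsilon)\ge cH^4/\xi^2$. ∎

## E Proof of Theorem 4.3

In this appendix, asymptotic notation refers to $H\to\infty$ and is uniform in $g$ and $\beta$. The symbol $\tilde O$ hides powers of $\log H$.

### E.1 The MDP

Let $K=\lceil H^{30b}\rceil$. There is one decision state $c$, two states $+$ and $-$, $m_1=K^2$ *relay* states and $m_2=K^4$ *slow* states. Only $c$ has two actions.

| State or action | Reward | Next state |
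|---|---|---|
| relay | $1/2$ | $c$ |
| $c$, risky | $1/2$ | uniform relay state with probability $\gamma$; each of $\pm$ with probability $1/(2H)$ |
| $c$, safe | $1/2-g$ | uniform slow state |
| slow | $1/2$ | same state with probability $\gamma$; each of $+$, $-$ and a uniform relay state with probability $1/(3H)$ |
| $+$ / $-$ | $1$ / $0$ | same state with probability $\gamma$; otherwise a uniform slow state |

Substitution in the Bellman equation shows that $V^\star(\pm)=H/2\pm J$, with $J=H/(2+2\gamma)$, and that $V^\star=H/2$ elsewhere. The risky action is optimal and the safe action has gap $g$.

Every stationary policy induces an irreducible chain. Sojourns in the slow set have mean length $H$, and the intervals between them have mean length at most $2H$. Each such interval begins at $+$, at $-$ or at a uniform relay state, with probability $1/3$ each. Hence $1/(3m_2)\le\mu\le1/m_2$ and $D=O(Hm_2)$.

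Let $E_n=Q_n-Q^\star$, and write $E_n(s)$ at states with one action. Set $E_0=2g$ on slow states, $E_0(c,\mathrm{safe})=2\gamma g$, and $E_0=0$ elsewhere. Put $T=\lfloor H^{4-2\alpha}/(\mu g^2)\rfloor$, which is bounded by a power of $H$.

### E.2 A preliminary bound

We claim that, with probability at least $1-2g/H$,
$$\|E_n\|=\tilde O(g)\qquad\text{for all }n\le T.\tag{16}$$

Every trajectory is $(1/T)$-covering up to $T$. Use Proposition 3.1 with $\nu=1/T$, $\delta=g/H$, and with $\eta$ and $q=q_1$ from Appendix C.3. We may take $p=O(\log H)$, so that $H\sqrt{p\beta}=\tilde O(g)$. Part (a) with $Z=2g$ gives the upper bound in (16).

For the lower bound, let $V^\circ,Q^\circ$ be the values of the always-safe policy, and put $f=V^\star-V^\circ\ge0$. At every state other than $c$ we have $f\le\gamma\max f$, so $f$ is largest at $c$. On slow states, $f\le\frac\gamma{1+\gamma}f(c)$. Hence $f(c)\le g+f(c)/2$, which gives $f\le2g$ and $Q^\circ\ge Q^\star-2g$.

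Also, $Q^\circ(c,\mathrm{risky})\ge H/2-f(c)=V^\circ(c)$. So every action satisfies $Q^\circ(s,a)\ge V^\circ(s)$. Part (b) with $Z=\omega=0$ completes the proof of (16).

### E.3 Small stepsizes

Suppose $\beta<H^{\alpha-3}g^2$. The sum of $E_n$ over the slow states has conditional drift at least $-3\beta\|E_n\|/H$. By (16), $\mathbb E\|E_n\|=\tilde O(g)$. For $n\le T$, the expected average error on the slow states is therefore at least
$$2g-\tilde O(g)\frac{\beta T}{Hm_2}\ge2g-\tilde O(gH^{-\alpha})\ge g .$$
This proves the theorem in this case.

### E.4 Larger stepsizes

Now suppose $H^{\alpha-3}g^2\le\beta\le g^2/H^2$, and put $\sigma=\sqrt{\beta H}$. Then
$$\tilde O(g/H)=o(\sigma),\qquad\sigma=o(g).$$
Let $Y_n$ be the average of $E_n$ over the relay states, and let
$$\ell_n=\gamma\cdot(\text{average of }E_n\text{ over the slow states})-g .$$
In any $K$ steps, $Y_n$ moves by at most $K\beta H/m_1=o(\sigma)$, and $\ell_n$ moves by at most $K\beta H/m_2=o(\beta\sigma/m_1)$.

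We will show that $Y_n\le\ell_n+3\sigma$ for all $n\le T$, with probability $1-o(1)$. This suffices, because it gives
$$g\le\|E_n\|-\ell_n\le2\|E_n\|+3\sigma ,$$
so that $\|E_n\|\ge(1/2-o(1))g$.

Let $X_k=\gamma(V^\star(s')-H/2)$, where $s'$ is the state that follows the $k$-th risky play. We may generate the $X_k$ in advance as an i.i.d. sequence, equal to $\pm\gamma J$ with probability $1/(2H)$ each and to $0$ otherwise. Put
$$\zeta_0=0,\qquad\zeta_k=(1-\beta)\zeta_{k-1}+\beta X_k,$$
and let $k(n)$ be the number of risky plays before time $n$.

The following four facts hold together, for all times and indices up to $T$, with probability $1-o(1)$. Each uses a union bound over polynomially many events.

**(F1)** *In any $K$ consecutive steps, $c$ is visited $K_c\ge K^{2/3}$ times. At these visits the non-greedy action is chosen at most $\epsilon K_c$ times, and each action is chosen at least $\sqrt K$ times.*

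From every state, $c$ is reached within $O(H)$ steps with probability bounded away from zero. The exploration decisions at successive visits to $c$ are i.i.d. The claims follow from Chernoff bounds.

**(F2)** *We have*
$$Q_n(c,\mathrm{safe})=H/2+\ell_n+o(\sigma),\qquad Q_n(c,\mathrm{risky})=H/2+Y_n+\zeta_{k(n)}+o(\sigma).$$

Each entry is an exponentially weighted average of its initial value and its targets. After subtracting $H/2$, a safe target equals $-g+\gamma E_n(s')$, which has conditional mean $\ell_n$. A risky target equals $X_k+\gamma E_n(s')$, and its second term has conditional mean $Y_n+\tilde O(g/H)$.

Stop the process if (16) fails. The centered versions of the terms $\gamma E_n(s')$ are then $\tilde O(g)$, and the squared weights sum to at most $\beta$. Azuma's inequality, applied for each fixed number of updates, bounds their contribution by $\tilde O(g\sqrt\beta)=o(\sigma)$.

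By (F1), terms more than $K$ steps old have total weight at most $(1-\beta)^{\sqrt K}$, which is smaller than any power of $1/H$. Over the last $K$ steps, $Y$ and $\ell$ vary by $o(\sigma)$. Finally, both identities hold exactly at $n=0$.

**(F3)** *We have $|\zeta_k|=\tilde O(\sigma)$. Moreover, there is a constant $c_0>0$ such that, among any $K^{1/3}$ or more consecutive indices $k$, a fraction at least $c_0$ have $\zeta_k\le-4\sigma$.*

The variable $\zeta_k$ is a sum of independent centered terms of size at most $\sigma^2=o(\sigma)$, and its variance is at most $\sigma^2$. Bernstein's inequality gives the first claim.

For the second, cut the indices into segments of length $2\lceil\beta^{-1}\log^2H\rceil$, and restart the recursion from $0$ at the start of each segment. In the second half of a segment, the restarted variable differs from $\zeta_k$ by $o(\sigma)$ and has variance $\Theta(\sigma^2)$. By the Berry–Esseen theorem, it is below $-5\sigma$ with probability bounded away from zero. The restarted segments are independent, and each window contains at least $H$ of them. Hoeffding's inequality gives the claim.

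**(F4)** *Over any $K$ consecutive steps, the sum of $E_n(s_n)-Y_n$ over visits to relay states is $\tilde O(H\sqrt K)=o(\sigma K_c)$.*

Relay states are entered uniformly, and their entries do not change on the step that enters them. The summands are therefore martingale differences bounded by $2H$, and Azuma's inequality applies.

**The drift of $Y_n-\ell_n$.** Assume (16) and (F1)–(F4), and cut time into blocks of $K$ steps. Consider a block whose initial values $Y,\ell$ satisfy $Y-\ell\in[\sigma,2\sigma]$.

By (F2), the risky action is non-greedy in this block whenever $\zeta_{k(n)}\le-4\sigma$. The risky plays in the block use consecutive indices $k$. By (F3) and (F1), there are thus at most
$$\max\{K^{1/3},\ \epsilon K_c/c_0\}=O(\epsilon K_c)$$
of them. At a visit where the risky action is greedy, the agent either plays it or makes a non-greedy choice. So there are only $O(\epsilon K_c)$ such visits.

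At these visits, $V_n(c)-H/2\le\ell+\tilde O(\sigma)$. At all other visits, $V_n(c)-H/2=\ell+o(\sigma)$. Since $\epsilon=1/H$, the average of $V_n(c)-H/2$ over the visits to $c$ is at most $\ell+o(\sigma)$.

Up to one boundary term, visits to relay states are paired with the visits to $c$ that follow them. A relay update leaves $V_n(c)$ unchanged and changes $Y_n$ by
$$\frac\beta{m_1}\big[\gamma(V_n(c)-H/2)-E_n(s_n)\big].$$
By (F4), and since $(1-\gamma)|\ell|=o(\sigma)$, the change in $Y_n$ over the block is at most
$$\frac{\beta K_c}{m_1}\big(\ell-Y+o(\sigma)\big)\le-\frac{\beta\sigma}{2m_1}.$$
Meanwhile $\ell_n$ changes by $o(\beta\sigma/m_1)$. Hence $Y_n-\ell_n$ decreases over the block.

Initially $Y_0-\ell_0<0$, and the difference changes by $o(\sigma)$ within any block. By induction it is at most $2\sigma$ at the start of every block, and so at most $3\sigma$ at all times up to $T$. ∎
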